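\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Adaptive Thresholds for Robust ICU Transfers:\\ A Sharp Guarantee for Every Number of Beds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proactive transfers to an Intensive Care Unit (ICU) with $C$ beds, when the transition matrix of the ward patients is only known to lie in a factor matrix uncertainty set. Arrivals are Poisson and patients evolve independently. ICU stays are i.i.d., independent of severity, and have an arbitrary distribution with finite mean. Our policy transfers a patient whose robust Whittle index exceeds a bed price. For exponential stays this price is an explicit function of the number of free beds.

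Rewards are measured from the worst-case reward of never transferring. Under every matrix in the uncertainty set, the policy earns at least a fraction $1-\beta_C$ of a single-patient Lagrangian bound, where $\beta_C$ is the Erlang loss probability for $C$ servers and load $C$. No policy exceeds that bound in the worst case, even if it knows the matrix. The fraction is at least $1/2$, tends to $1$ at rate $C^{-1/2}$, and does not depend on the patient dynamics. Relative to the bound it is best possible, for every $C$ and every stay distribution. For policies that only use the severity score and the availability of a bed, the best possible fraction is $1/2$, however large the ICU. When the beds are replaced by a limit of $m$ transfers per period, the robust Whittle index policy attains the sharp fraction $1-e^{-m}m^m/m!$. The proofs rest on a max-flow decomposition of the robust value of a patient.
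\end{abstract}

\section{Introduction.}
An early transfer to the ICU may prevent the deterioration of a ward patient, but it takes a bed that a later patient may need more. The hospital must weigh these two effects with transition probabilities that are estimated from data.

\citet{GCGE} model one patient as a robust Markov Decision Process (MDP) with a factor matrix uncertainty set. Under monotonicity assumptions, they prove that a threshold policy is optimal. The ICU enters their model only through a penalty on transfers, which they justify as a Lagrangian relaxation, and the performance of the hospital is then assessed by simulation. Two questions remain. How much of the robust single-patient value can a hospital with finitely many beds secure? And should the threshold vary with the number of free beds? They raise the second question in their conclusion, where they note that such \emph{adaptive} thresholds performed about as well as fixed ones in the simulations of \citet{Hu18}.

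We answer both questions for a hospital with Poisson arrivals, independent patients, and ICU stays whose distribution does not depend on severity. We make no monotonicity assumption. Let $R_0$ be the worst-case reward rate of never transferring, and let $R_0+\Gamma$ be the bound given by the robust single-patient MDP at the best penalty. Our contributions are the following.

\begin{itemize}
\item[] \textbf{A sharp guarantee for adaptive thresholds.} We construct a stationary policy that earns at least $R_0+\rho_C\Gamma$ under every matrix of the uncertainty set (Theorem~\ref{th:main}), where
\[
\rho_C=1-\frac{C^C/C!}{\sum_{j=0}^C C^j/j!}.
\]
For one matrix of the set, no policy earns more than $R_0+\Gamma$. The constant $\rho_C$ cannot be increased, even if the matrix is known and each patient can be transferred only on arrival. Thus evolving severity and parameter uncertainty do not lower the fraction of the bound that can be guaranteed.

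\item[] \textbf{The value of adaptivity.} For policies that use only the severity score and the availability of a bed, the sharp constant is $1/2$ for every $C$ (Theorem~\ref{th:static}). Since $\rho_C\to1$, adapting the threshold can nearly double the worst-case gain of a large ICU.

\item[] \textbf{A sharp guarantee for Whittle's policy.} When at most $m$ patients can be transferred per period, transferring those with the highest positive robust indices gives the sharp constant $1-e^{-m}m^m/m!\ge 1-1/e$ (Theorem~\ref{th:whittle}). To our knowledge this is new even for a known transition matrix.

\item[] \textbf{A decomposition of the robust value.} The three guarantees follow from Theorem~\ref{th:flow}. It splits the robust value of a patient among the times at which the index reaches a new maximum, in a way that respects the ICU capacity and remains valid if the patient is transferred earlier.
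\end{itemize}

Section~\ref{sec:model} describes the hospital. Section~\ref{sec:single} treats a single patient. Section~\ref{sec:beds} analyzes adaptive and static thresholds, and Section~\ref{sec:whittle} analyzes Whittle's policy. The longer proofs are in the appendices.

\vspace{2mm}
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $x^+=x\vee0$. For $\phi:[0,\infty)\to[0,1]$ we write $\|\phi\|=\int_0^\infty\phi(u)\,du$.

\subsection{Related work.}

\paragraph{Proactive care and robust MDPs.} Factor matrix uncertainty is due to \citet{Goh} and \citet{GGC}. \citet{GCGE} apply it to ICU transfers, and prove indexability of their nominal model under their assumptions. \citet{Hu22} study proactive service in a fluid model with two severity classes and known rates. Capacity is a real obstacle in robust models: deciding feasibility of a general robust constrained MDP is NP-hard, even under rectangular uncertainty \citep{Kitamura}.

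\paragraph{Index policies.} The policy of \citet{Whittle} is asymptotically optimal under a global attractor condition \citep{WW,Verloop}. \citet{GMS} obtain a $2$-approximation with a modified index for monotone bandits, a different class. \citet{Caro} study robust indices for classical bandits, and \citet{Xiong} prove asymptotic optimality of an index for arms that can be pulled once. The closest work on scheduling is \citet{Gocmen}. For jobs that follow a known Markov chain until they are served, they give an index policy whose gap is of order $\sqrt N$ in a system of size $N$, without an attractor condition. Their index uses the optimal dual price. Theorem~\ref{th:whittle} covers their model, allows parameter uncertainty, needs no dual price, and gives an explicit ratio at every size.

\paragraph{Loss systems and prices.} The constant $\rho_C$ appears in \citet{LR}, for static admission of customers who have known arrival rates and fixed values and who do not wait. See \citet{ANN} for recent results on reusable resources with known demand. The constant $1-e^{-m}m^m/m!$ is the correlation gap of \citet{Yan}.

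We borrow three ideas. Our bed price is the marginal cost of an admission in an Erlang system, which \citet{OK} use for routing. The split of reward into revenue and surplus comes from prophet inequalities \citep{SC,FGL}. For a known law, stopping values can be represented through the running extremum of an index \citep{Weber,BEK,KWW}. That representation does not carry over to the robust value, because the worst-case matrix changes with the price and differs from the true one. Theorem~\ref{th:flow} is our substitute.

\section{Hospital model and transfer policies.}\label{sec:model}

\subsection{Model dynamics.}

\paragraph{Ward patients.} The hospital is empty at time $0$, and patients arrive as a Poisson process of rate $a>0$. There are $n$ severity scores and a finite set $\OO$ of exits, such as recovery and death. Each patient has a trajectory $X_0,X_1,\dots$ in $[n]\cup\OO$, which describes what happens without a transfer. The score $X_0\in[n]$ has distribution $\bm p_0$, and the trajectory ends at the first step $\zeta$ with $X_\zeta\in\OO$. Trajectories are i.i.d.\ and independent of the arrivals.

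A patient who arrives at time $t$ reveals $X_k$ at time $t+k$. If $X_k=i\in[n]$ and a bed is free, the patient may be transferred at that time, for a final reward $g_i$. A patient who is not transferred earns $r_i$ and stays in the ward. Reaching the exit $o$ earns $r_o$. The rewards are arbitrary real numbers.

\paragraph{The ICU.} There are $C\ge1$ beds. A transferred patient occupies one bed for a time $S>0$, which is not observed until it ends. Stays are i.i.d., independent of arrivals and trajectories, and have a known distribution with mean $\bar S<\infty$. The ICU can sustain at most
\[
c=C/\bar S
\]
transfers per unit of time.

\paragraph{Parameter uncertainty.} Let $\bm U\in\R_+^{n\times d}$ have rows that sum to one, and let $\W^1,\dots,\W^d$ be nonempty compact sets of distributions on $[n]\cup\OO$. The factor matrix uncertainty set is
\[
\U=\Big\{\bm T\;\Big|\;\bm T_{i,\cdot}=\sum_{\ell=1}^dU_{i\ell}\,\bm w_\ell\ \ \forall\, i\in[n],\quad \bm w_\ell\in\W^\ell\ \ \forall\,\ell\in[d]\Big\}.
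\]
Rectangular sets are the case where $\bm U$ is the identity. Let $\U_i$ be the set of $i$-th rows of matrices in $\U$. The following assumption is in force throughout. Our ratios do not depend on $\eta$.

\begin{assumption}\label{as:exit}
There is $\eta>0$ such that every row of every $\bm T\in\U$ gives probability at least $\eta$ to $\OO$.
\end{assumption}

Let $\F_k=\sigma(X_0,\dots,X_k)$. A law $P$ of the trajectory is \emph{admissible} if $X_0\sim\bm p_0$ and, whenever $k<\zeta$, the law of $X_{k+1}$ given $\F_k$ lies in $\U_{X_k}$. Every $\bm T\in\U$ defines an admissible law, but admissible laws need not be Markov. They all satisfy $\E\zeta\le1/\eta$.

\begin{remark}
The single-patient MDP of \citet{GCGE} has this form, with the discount factor written as an extra exit of reward zero. A crash can be an exit, if crashed patients do not use the $C$ beds. It can also be a severity score from which the patient exits at the next step unless admitted, and the same holds for a direct admission. We do not model severity-dependent stays, readmissions or demand-driven discharges, which their simulations include.
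\end{remark}

\subsection{Transfer policies.}
A policy $\pi$ makes each decision, possibly at random, from the history observed so far. Let $J_H(\pi,P)$ be the expected total reward of the patients who arrive in $[0,H]$, and let
\[
R(\pi,P)=\liminf_{H\to\infty}J_H(\pi,P)/H .
\]
A policy is \emph{static} if there are numbers $\pi(i)\in[0,1]$ such that a patient with score $i$ who finds a free bed is transferred with probability $\pi(i)$, independently of everything else. Fixed severity thresholds are static.

\subsection{Challenges.}
A patient who is refused a bed stays in the ward and may ask again. Requests therefore do not form a Poisson process, and the ICU is not an Erlang system. Moreover, the penalty that balances demand and capacity depends on the unknown matrix. A penalty suited to one matrix can leave beds empty under a second, and fill them with patients who benefit little under a third.

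\section{A single-patient model with a transfer price.}\label{sec:single}

\subsection{Robust index and upper bound.}
Charge a price $\mu\in\R$ for a transfer. The robust value $\bm v_\mu$, and the robust value $\bm b$ of never transferring, are defined by $v_\mu(o)=b(o)=r_o$ for $o\in\OO$ and, for $i\in[n]$,
\begin{align*}
v_\mu(i)&=\max\{g_i-\mu,\;Q_\mu(i)\},\qquad Q_\mu(i)=r_i+\min_{\bm p\in\U_i}\bm p^\top\bm v_\mu,\\
b(i)&=r_i+\min_{\bm p\in\U_i}\bm p^\top\bm b .
\end{align*}
By Assumption~\ref{as:exit} these are fixed-point equations of contractions, so the solutions are unique. We write $\bm y_\mu=\bm v_\mu-\bm b$.

\begin{lemma}[Robust index]\label{lem:index}
The vector $\bm y_\mu$ is nonnegative, nonincreasing in $\mu$ and $1$-Lipschitz in $\mu$. For each $i\in[n]$ there is a unique $I(i)\in\R$ with $g_i-I(i)=Q_{I(i)}(i)$. We have $v_\mu(i)=g_i-\mu$ for $\mu\le I(i)$, and $v_\mu(i)=Q_\mu(i)$ for $\mu\ge I(i)$.
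\end{lemma}

We call $I(i)$ the \emph{robust Whittle index} of score $i$, and set $\bar I=0\vee\max_iI(i)$. Define
\begin{equation}\label{eq:Gamma}
R_0=a\,\bm p_0^\top\bm b,\qquad \Gamma=\min_{\mu\ge0}\big\{c\mu+a\,\bm p_0^\top\bm y_\mu\big\}\ \ge 0.
\end{equation}
Since $\bm y_\mu=\bm 0$ for $\mu\ge\bar I$, the minimum is attained in $[0,\bar I]$.

\begin{proposition}\label{prop:upper}
There is $\bm T^*\in\U$ such that $R(\pi,\bm T^*)\le R_0+\Gamma$ for every policy $\pi$.
\end{proposition}

The matrix $\bm T^*$ is a worst case for the single patient at the minimizing price. Both statements follow from standard arguments, given in Appendix~\ref{app:single}.

\subsection{Decomposition of the robust value.}
Fix an admissible law $P$. Set $I(o)=0$ for $o\in\OO$, and keep the trajectory constant after $\zeta$. Define the running maximum of the index by
\[
M_{-1}=0,\qquad M_k=M_{k-1}\vee I(X_k).
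\]
We say that the patient \emph{crosses} the levels $u\in[M_{k-1},M_k)$ at step $k$. If this interval is nonempty, then $M_k=I(X_k)$. For $k<\zeta$ define
\[
e_k=r_{X_k}+\E[b(X_{k+1})\mid\F_k]-b(X_k),
\]
and set $e_k=0$ for $k\ge\zeta$. This is the amount by which the true transition improves on the worst case for $\bm b$. It is bounded, and it is nonnegative because $P$ is admissible.

\begin{theorem}\label{th:flow}
For every admissible $P$ there are $\F_k$-measurable variables $\psi_k$ and $\F_k$-measurable step functions $\phi_k:[0,\infty)\to[0,1]$, for $k\ge0$, with the following properties.
\begin{enumerate}
\item We have $0\le\psi_k\le e_k$, and $\phi_k$ vanishes outside $[M_{k-1},M_k)$.
\item For every $k$,
\begin{equation}\label{eq:cover}
\E\Big[\sum_{j\ge k}\psi_j+\sum_{j>k}\|\phi_j\|\;\Big|\;\F_k\Big]\le y_{M_k}(X_k).
\end{equation}
\item Let $\Psi=a\,\E\sum_k\psi_k$, $D_k(u)=a\,\E\phi_k(u)$ and $D=\sum_kD_k$. Then
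\begin{equation}\label{eq:demand}
D(u)\le c\quad\forall\,u\ge0,\qquad\text{and}\qquad\Psi+\int_0^\infty D(u)\,du\ge\Gamma .
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:flow}, applies the max-flow min-cut theorem to the tree of patient histories. Here is the interpretation. When a patient crosses level $u$, we record a claim with probability $\phi_k(u)$. By \eqref{eq:demand}, the claims at each level fit within the capacity, and together with $\Psi$ they account for the whole bound. By \eqref{eq:cover}, a transfer pays for all the claims that the patient would have made later. The claims depend on $P$, but they are only used in the analysis.

The next lemma puts this in the form that we need. A \emph{transfer step} is a variable $\tau\in\{0,\dots,\zeta-1\}\cup\{\infty\}$ that is a stopping time of $(\F_k)$ once we condition on randomness independent of the trajectory. Under any hospital policy, the step at which a given patient is transferred is of this kind. Indeed, it suffices to condition on the arrival times, the other trajectories, the stays and the random choices of the policy.

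\begin{lemma}\label{lem:account}
The expected reward of a patient with transfer step $\tau$ is at least
\[
\frac{R_0+\Psi}{a}+\E\Big[\one\{\tau<\infty\}\Big(I(X_\tau)+\sum_{k>\tau}\|\phi_k\|\Big)\Big],
\]
where $\phi_k$ is evaluated on the full trajectory, including the part that the transfer preempts.
\end{lemma}

\begin{proof}
The process $\sum_{j<k}(r_{X_j}-e_j)+b(X_k)$, stopped at $\zeta$, is a martingale with bounded increments. By optional stopping at $\tau\wedge\zeta$, the expected reward equals
\[
\bm p_0^\top\bm b+\E\Big[\sum_{k<\tau}e_k+\one\{\tau<\infty\}\big(g_{X_\tau}-b(X_\tau)\big)\Big].
\]
Lemma~\ref{lem:index} and $M_\tau\ge I(X_\tau)$ give
\[
g_{X_\tau}-b(X_\tau)=I(X_\tau)+y_{I(X_\tau)}(X_\tau)\ge I(X_\tau)+y_{M_\tau}(X_\tau).
\]
Apply \eqref{eq:cover} on each event $\{\tau=k\}$, and use $e_k\ge\psi_k$ for $k<\tau$.
\end{proof}

\section{Robustness analysis of adaptive thresholds.}\label{sec:beds}

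\subsection{The price of a bed.}
We price beds in a \emph{reference ICU} that involves no severity scores. It has the same beds and the same stay distribution. It receives Poisson arrivals at rate $c$, admits each one that finds a free bed, and loses the others. Define
\[
\beta_q=\frac{C^q/q!}{\sum_{j=0}^qC^j/j!}\quad(0\le q\le C),\qquad\rho_C=1-\beta_C .
\]
We use Erlang's formula in the form proved by \citet{Sev}: for every stay distribution with finite mean, the probability that the reference ICU, started empty, has a free bed at time $t$ tends to $\rho_C$. The definition gives
\begin{equation}\label{eq:erlang}
\frac1{\beta_q}=1+\frac qC\cdot\frac1{\beta_{q-1}},
\end{equation}
so $\rho_C\ge1/2$. Stirling's formula and the central limit theorem give $\beta_C\sim\sqrt{2/(\pi C)}$.

Let $z$ be the multiset of remaining stays in the occupied beds. Let $V_H(z)$ be the expected number of admissions during $(0,H]$ in the reference ICU started from $z$. For $|z|<C$, write $z+S$ for $z$ with one new stay added, and let
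\begin{equation}\label{eq:x}
x(z)=\lim_{H\to\infty}\big(V_H(z)-\E V_H(z+S)\big).
\end{equation}
This is the expected number of later admissions lost by filling a bed now.

The hospital observes the elapsed stays $\alpha_1,\dots,\alpha_q$ of its ICU patients, not the remaining ones. If $q<C$ just before time $t$, let $\bar x_t$ be the mean of $x(z)$ when the elements of $z$ are independent and distributed as $S-\alpha_j$ given $S>\alpha_j$. If the ICU is full, we set $x=\bar x_t=1$.

\begin{lemma}\label{lem:icu}
The limit \eqref{eq:x} exists and lies in $[0,1]$. If stays are exponential and $q$ beds are occupied, then $\bar x_t=\beta_C/\beta_q$. For every stay distribution, every policy and every $H>0$,
\begin{equation}\label{eq:icu}
\E\Big[\sum_{\text{transfer times }t\le H}\bar x_t+c\int_0^H(1-\bar x_t)\,dt\Big]\ge\rho_C\,c\,H .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:icu}. Note that \eqref{eq:icu} concerns the actual hospital, whatever the pattern of its transfers.

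\subsection{Theoretical guarantees.}
The \emph{adaptive threshold policy} $\pi^*$ transfers a patient who is scored $i$ at time $t$ if and only if a bed is free and
\[
I(i)>\frac\Gamma c\,\bar x_t .
\]
For exponential stays and $q<C$ occupied beds, the condition is
\begin{equation}\label{eq:rule}
I(i)>\frac\Gamma c\cdot\frac{\beta_C}{\beta_q}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
Consider the hospital of Section~\ref{sec:model} under Assumption~\ref{as:exit}.
\begin{enumerate}
\item For every admissible law $P$ and every $H>0$,
\[
J_H(\pi^*,P)\ge(R_0+\rho_C\Gamma)H-a\bar I/\eta .
\]
Consequently,
\[
R_0+\rho_C\Gamma\le\inf_{\bm T\in\U}R(\pi^*,\bm T)\le\inf_{\bm T\in\U}\sup_\pi R(\pi,\bm T)\le R_0+\Gamma .
\]
\item For every $C$ and every stay distribution, there is an instance with $\U=\{\bm T\}$ and $\Gamma>0$ in which $\sup_\pi R(\pi,\bm T)=R_0+\rho_C\Gamma$.
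\end{enumerate}
\end{theorem}

We first prove an inequality for a wider class of policies. A \emph{price policy} has a price $\Theta_t\in[0,\infty]$, which is a measurable function of the elapsed stays in the ICU just before $t$ and is infinite when the ICU is full. It transfers a patient scored $i$ at time $t$ if and only if $I(i)>\Theta_t$.

\begin{proposition}\label{prop:price}
For every price policy $\pi$, every admissible $P$ and every $H>0$,
\[
J_H(\pi,P)\ge R_0H+\E\sum_{\text{transfer times }t\le H}\Theta_t+\int_0^H\E(\Gamma-c\,\Theta_t)^+\,dt-\frac{a\bar I}\eta .
\]
\end{proposition}

\begin{proof}
The \emph{surplus} of a patient is the reward minus the price at the time of transfer, if there is one. Insert an extra patient at time $t$, with an independent trajectory, and let $s(t)$ be the expected surplus of this patient. The Mecke formula \citep[Theorem 4.1]{LP} says that the expectation of a sum over the points of a Poisson process is the integral, against the intensity, of the expected term of an inserted point. So the patients who arrive in $[0,H]$ have expected total surplus $a\int_0^Hs(t)\,dt$.

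Let $\Theta$ be the price process of the hospital without the extra patient. It is independent of the trajectory $X$ of that patient. A patient has no effect on prices before being transferred, so the transfer step is
\[
\tau=\min\{k<\zeta\mid I(X_k)>\Theta_{t+k}\},\qquad\min\emptyset=\infty .
\]
We claim that, on every sample path,
\begin{equation}\label{eq:path}
\one\{\tau<\infty\}\Big(I(X_\tau)-\Theta_{t+\tau}+\sum_{k>\tau}\|\phi_k\|\Big)\ge\sum_{k\ge0}\int_0^\infty\phi_k(u)\one\{u>\Theta_{t+k}\}\,du .
\end{equation}
Recall that $\phi_k(u)>0$ implies $k<\zeta$ and $u<I(X_k)$. Hence the terms with $k<\tau$ on the right vanish. The term $k=\tau$ is at most $I(X_\tau)-\Theta_{t+\tau}$, because $\phi_\tau\le1$. Each term with $k>\tau$ is at most $\|\phi_k\|$. This proves \eqref{eq:path}.

Lemma~\ref{lem:account}, \eqref{eq:path} and the independence of $X$ and $\Theta$ give
\[
a\,s(t)\ge R_0+\Psi+\sum_{k\ge0}\int_0^\infty D_k(u)\,\PP(\Theta_{t+k}<u)\,du .
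\]
We have $\int_0^H\PP(\Theta_{t+k}<u)\,dt\ge\int_0^H\PP(\Theta_t<u)\,dt-k$. Also, $\sum_k\|\phi_k\|\le\bar I$ gives $\sum_kk\int D_k\le a\bar I\,\E\zeta\le a\bar I/\eta$. Therefore
\[
a\int_0^Hs(t)\,dt\ge R_0H+\int_0^H\E\Big[\Psi+\int_{\Theta_t}^\infty D(u)\,du\Big]dt-\frac{a\bar I}\eta .
\]
The bracket is nonnegative, and by \eqref{eq:demand} it is at least $\Gamma-c\,\Theta_t$. Finally, add back the prices. They are nonnegative, and every patient transferred by time $H$ arrived by time $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The policy $\pi^*$ is the price policy with $\Theta_t=\Gamma\bar x_t/c$ when a bed is free. Whether or not the ICU is full, $(\Gamma-c\,\Theta_t)^+=\Gamma(1-\bar x_t)$. So the two middle terms in Proposition~\ref{prop:price} add up to $\Gamma/c$ times the left side of \eqref{eq:icu}, which is at least $\rho_C\Gamma H$. Together with Proposition~\ref{prop:upper}, this proves part 1.

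For part 2, take $a=c$ and a single score, from which the patient exits at the next step. Let a transfer earn $1$ and let all other rewards be $0$. Then $R_0=0$ and $\Gamma=\min_{\mu\ge0}\{c\mu+c(1-\mu)^+\}=c$. Stays are i.i.d.\ and unobserved before admission, so we may draw them in the order of admission. By Lemma~\ref{lem:couple} in Appendix~\ref{app:icu}, it is then optimal to admit whenever a bed is free. This is the reference ICU, whose reward rate is $\rho_Cc$.
\end{proof}

\begin{remark}
For $C=10$ we have $\rho_C\approx0.785$, and the multipliers in \eqref{eq:rule} are as follows.
\begin{center}
\begin{tabular}{|c|cccccccccc|}
\hline
Free beds&10&9&8&7&6&5&4&3&2&1\\
\hline
$\beta_C/\beta_q$&0.21&0.24&0.26&0.29&0.33&0.38&0.44&0.52&0.63&0.79\\
\hline
\end{tabular}
\end{center}
If $I(i)$ is nondecreasing in $i$, then \eqref{eq:rule} is a threshold on the severity score that depends on the number of free beds. In general it is such a threshold after the scores are sorted by index.
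\end{remark}

\begin{remark}
The indices can be found by bisection on $\mu$, and $\Gamma$ by minimizing a Lipschitz function of one variable. Each step solves one robust single-patient MDP. If $\Gamma$ is replaced in the policy by any $\Gamma'\in[0,\Gamma]$, the same proof gives the guarantee $R_0+\rho_C\Gamma'$.
\end{remark}

\begin{remark}
\citet{GCGE} use single-patient worst-case matrices as candidate worst cases for the hospital. For $\pi^*$, this is justified at the price that attains \eqref{eq:Gamma}: by Theorem~\ref{th:main} and Proposition~\ref{prop:upper}, $R(\pi^*,\bm T^*)$ is within $\beta_C\Gamma$ of the infimum over all admissible laws.
\end{remark}

We now determine what is lost when the threshold is not allowed to adapt.

\begin{theorem}\label{th:static}
Consider the hospital of Section~\ref{sec:model} under Assumption~\ref{as:exit}.
\begin{enumerate}
\item The static policy that transfers when a bed is free and $I(i)>\Gamma/(2c)$ earns at least $R_0+\Gamma/2$ under every admissible law.
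\item For every $C$, every stay distribution and every $\varepsilon>0$, there is an instance with three scores and $\Gamma>0$ in which every static policy $\pi$ satisfies $\inf_{\bm T\in\U}R(\pi,\bm T)\le R_0+(1/2+\varepsilon)\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:static}. In the instance of part 2, half of the value comes from rare critical patients. The other half comes from moderately ill patients, whose number is uncertain. A static policy either refuses nearly all moderate patients, or lets them fill the ICU when they are numerous. The dilemma is created by the uncertainty, so a comparison of the two classes of policies under one fixed matrix can miss it.

\section{Whittle's policy with a limit on transfers per period.}\label{sec:whittle}
The multi-patient MDP of \citet{GCGE} limits the number of simultaneous transfers instead of tracking beds. We consider this constraint in a ward with arrivals.

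Patients arrive at times $0,1,2,\dots$ in i.i.d.\ batches, which are Poisson or binomial with mean $a$. Trajectories and rewards are as before. At time $t$ at most $m_t$ patients can be transferred. The $m_t$ are i.i.d.\ nonnegative integers, independent of the patients, with mean $c\in(0,\infty)$, and $m_t$ is observed at time $t$. Here $J_H$ counts the patients who arrive at times $0,\dots,H-1$. We define $R_0$ and $\Gamma$ by \eqref{eq:Gamma} with this value of $c$.

The \emph{robust Whittle policy} $\pi^{\sf W}$ transfers patients with positive index, in decreasing order of index, until none is left or the limit is reached. It does not use $a$, $c$ or $\Gamma$. Let $N$ be Poisson with mean $c$ and independent of $m_0$, and let
\[
\kappa=\E[m_0\wedge N]/c .
\]

\begin{theorem}\label{th:whittle}
In this model, under Assumption~\ref{as:exit}, $R(\pi^{\sf W},P)\ge R_0+\kappa\Gamma$ for every admissible $P$. For some $\bm T^*\in\U$, no policy earns more than $R_0+\Gamma$. For every law of $m_0$, there is an instance with Poisson batches, a known matrix and $\Gamma>0$ in which no policy earns more than $R_0+\kappa\Gamma$.
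\end{theorem}

If $m_t=m$ is constant, then $\kappa=1-e^{-m}m^m/m!\ge1-1/e$. In general,
\[
1-\kappa=\frac{\E|N-m_0|}{2c}\le\frac{\sqrt{c+\operatorname{Var}m_0}}{2c}.
\]

\begin{proof}
Give each patient an independent uniform variable $\xi\in[0,1]$, which the policy does not see. Fix a level $u>0$. A patient who arrives at time $s$ is \emph{marked} at time $s+k$ if $\xi<\phi_k(u)$, whether or not the patient has been transferred. We count three groups of patients:
\begin{itemize}
\item $Y_t(u)$ patients are marked at time $t$;
\item $F_t(u)$ of these were transferred before time $t$;
\item $N_t(u)$ patients are transferred at time $t$ with an index above $u$.
\end{itemize}
A patient who is marked at time $t$ and has not yet been transferred is in the ward with an index above $u$. By the priority rule, $N_t(u)\ge m_t\wedge(Y_t(u)-F_t(u))$. Hence
\begin{equation}\label{eq:count}
N_t(u)+F_t(u)\ge m_t\wedge Y_t(u).
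\end{equation}

The variable $Y_t(u)$ does not depend on the policy and is independent of $m_t$. Its mean is $\delta_t(u)=\sum_{k\le t}D_k(u)\le c$. For Poisson batches it is Poisson. For binomial batches it is a sum of independent Bernoulli variables. Replacing one such variable by a Poisson variable of the same mean can only lower the expectation of a concave function. In both cases, therefore,
\[
\E[m_t\wedge Y_t(u)]\ge f(\delta_t(u)),\qquad\text{where }f(\delta)=\E[m_0\wedge\mathrm{Poisson}(\delta)].
\]
The derivative $f'(\delta)=\PP(\mathrm{Poisson}(\delta)<m_0)$ is nonincreasing and $f(0)=0$. So $f(\delta)\ge\kappa\delta$ on $[0,c]$.

Now sum Lemma~\ref{lem:account} over the patients, write $I(X_\tau)=\int_0^\infty\one\{I(X_\tau)>u\}\,du$, and drop the nonnegative terms that belong to times $t\ge H$. With \eqref{eq:count}, this gives
\begin{align*}
J_H(\pi^{\sf W},P)&\ge(R_0+\Psi)H+\sum_{t<H}\int_0^\infty\E[N_t(u)+F_t(u)]\,du\\
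&\ge(R_0+\Psi)H+\kappa\sum_{t<H}\int_0^\infty\delta_t(u)\,du .
\end{align*}
Since $\delta_t$ increases to $D$, \eqref{eq:demand} gives $R(\pi^{\sf W},P)\ge R_0+\Psi+\kappa\int D\ge R_0+\kappa\Gamma$.

The proof of Proposition~\ref{prop:upper} applies here as well, because the expected number of transfers in $H$ periods is at most $cH$. Finally, take the one-score instance from the proof of Theorem~\ref{th:main}, with Poisson batches of mean $c$. It has $R_0=0$ and $\Gamma=c$, and no policy earns more than $\E[m_0\wedge N]=\kappa c$ per period.
\end{proof}

\section{Conclusions and Discussion.}
In our model, the robust single-patient MDP determines the worst-case gain of the hospital up to the factor $\rho_C$. The policy that attains this factor separates the two sides of the problem. The patient dynamics enter through the indices and the single number $\Gamma$, while the ICU enters through the bed price of an Erlang system. With a static policy, only one half of the bound can be guaranteed.

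Our constants are sharp relative to the bound $\Gamma$. We do not claim that $\pi^*$ is exactly max-min optimal on each instance. The guarantee also concerns the worst case. A policy that estimates the matrix over time may earn more when the matrix is favorable, whereas $\pi^*$ estimates nothing and its bound holds at every horizon.

Two restrictions seem the most important to remove. First, all patients have the same stay distribution, although crashed patients stay longer in practice. Second, the arrival rate and the law of the trajectories do not vary with calendar time. Our proofs use both, and we make no claim without them.

\appendix

\section{Proofs of Lemma~\ref{lem:index} and Proposition~\ref{prop:upper}.}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Let $\mu\le\mu'$. Run value iteration for $\bm v_\mu$ and for $\bm v_{\mu'}$, both started from $\bm b$. Each iteration preserves the inequalities
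\[
b(i)\le v_{\mu'}(i)\le v_\mu(i)\le v_{\mu'}(i)+\mu'-\mu,
\]
so they hold in the limit. The two vectors agree on $\OO$, so Assumption~\ref{as:exit} gives $0\le Q_\mu(i)-Q_{\mu'}(i)\le(1-\eta)(\mu'-\mu)$. Thus $\mu\mapsto g_i-\mu-Q_\mu(i)$ is continuous and decreases at rate at least $\eta$. It has a unique zero $I(i)$, and it is positive before that point and negative after it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\mu$ attain the minimum in \eqref{eq:Gamma}. For each $\ell$, choose $\bm w_\ell\in\W^\ell$ minimizing $\bm w^\top\bm v_\mu$, and let $\bm T^*$ be the resulting matrix. Because $\bm U\ge\bm 0$, row $i$ of $\bm T^*$ attains the minimum in $Q_\mu(i)$ for every $i$. Under $\bm T^*$, the process $\sum_{j<k}r_{X_j}+v_\mu(X_k)$, stopped at $\zeta$, is therefore a supermartingale. Since $g_i\le v_\mu(i)+\mu$, a patient with transfer step $\tau$ has expected reward at most $\bm p_0^\top\bm v_\mu+\mu\,\PP(\tau<\infty)$.

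Let $n_H$ be the expected number of transfers among the patients who arrive in $[0,H]$. It remains to show that
\begin{equation}\label{eq:rate}
\limsup_{H\to\infty}n_H/H\le c .
\end{equation}
In expectation, at most $a\,\E\zeta\le a/\eta$ of these patients are transferred after time $H$. Fix $K>0$. The stays that begin by time $H$, each truncated at $K$, use at most $C(H+K)$ units of bed time. Each stay is independent of the decision that starts it. Hence $(n_H-a/\eta)\,\E[S\wedge K]\le C(H+K)$. Letting $H\to\infty$ and then $K\to\infty$ gives \eqref{eq:rate}, under any admissible law.
\end{proof}

\section{Proof of Theorem~\ref{th:flow}.}\label{app:flow}

\paragraph{Step 1: a family of submartingales.} For $\nu\ge0$ let
\[
Z^\nu_k=\sum_{j<k}e_j+(M_k-\nu)^++y_{M_k\vee\nu}(X_k).
\]
For every $\mu\ge0$ and $i\in[n]\cup\OO$,
\begin{equation}\label{eq:shift}
y_\mu(i)=(I(i)-\mu)^++y_{I(i)\vee\mu}(i).
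\end{equation}
This is trivial if $\mu\ge I(i)$. Otherwise $i\in[n]$, and both sides equal $g_i-b(i)-\mu$ by Lemma~\ref{lem:index}. In particular, $Z^\nu_0=y_\nu(X_0)$.

Let $k<\zeta$ and $\mu=M_k\vee\nu$. Then $(M_{k+1}-\nu)^+-(M_k-\nu)^+=(I(X_{k+1})-\mu)^+$, so \eqref{eq:shift} gives
\[
Z^\nu_{k+1}-Z^\nu_k=e_k+y_\mu(X_{k+1})-y_\mu(X_k).
\]
By the definition of $e_k$,
\[
\E[Z^\nu_{k+1}-Z^\nu_k\mid\F_k]=r_{X_k}+\E[v_\mu(X_{k+1})\mid\F_k]-v_\mu(X_k).
\]
Since $\mu\ge I(X_k)$, we have $v_\mu(X_k)=Q_\mu(X_k)$. Admissibility then shows that the right side is nonnegative. The process is constant after $\zeta$, so $Z^\nu$ is a submartingale.

\paragraph{Step 2: the network.} The positive values of $I$ divide $[0,\bar I)$ into finitely many half-open intervals, which we call \emph{bands}. We write $|B|$ for the length of a band. Each interval $[M_{k-1},M_k)$ is a union of bands.

Fix an integer $K\ge1$. A \emph{history} is a sequence $\omega=(i_0,\dots,i_k)\in[n]^{k+1}$ with $k\le K$ whose probability $P(\omega)$ is positive. It determines $M_{k-1}$, $M_k$ and $e_k$. The network has a source, a sink, one node for each band, and two nodes $\omega^-,\omega^+$ for each history. Its arcs are listed below.
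\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Arc&Present when&Capacity\\
\hline
source $\to\omega^-$&$k=0$&$\infty$\\
$\omega^-\to B$&$B\subseteq[M_{k-1},M_k)$&$P(\omega)\,|B|$\\
$\omega^-\to\omega^+$&always&$P(\omega)\,y_{M_k}(i_k)$\\
$\omega^+\to(\omega,j)^-$&$(\omega,j)$ is a history&$\infty$\\
$\omega^+\to$ sink&$k<K$&$P(\omega)\,e_k$\\
$\omega^+\to$ sink&$k=K$&$\infty$\\
$B\to$ sink&always&$(c/a)\,|B|$\\
\hline
\end{tabular}
\end{center}

\paragraph{Step 3: every cut has capacity at least $\Gamma/a$.} Consider a cut of finite capacity. Let $\nu$ be the total length of the bands on the source side. Their arcs to the sink contribute $c\nu/a$.

Write $\omega_k=(X_0,\dots,X_k)$. Let $\sigma$ be the first $k$ such that either $k=\zeta$ or $\omega_k^+$ is on the sink side. This is a stopping time. No arc of infinite capacity is cut, so $\sigma\le K$, and $\omega_k^-$ is on the source side whenever $k\le\sigma$ and $k<\zeta$. The cut therefore contains the following arcs:
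\begin{itemize}
\item the arc from $\omega_k^+$ to the sink, for each $k<\sigma$;
\item the arc $\omega_\sigma^-\to\omega_\sigma^+$, if $\sigma<\zeta$;
\item for each band $B\subseteq[0,M_\sigma)$ on the sink side, the arc into $B$ from the history at which $B$ is crossed.
\end{itemize}
The bands in the last item have total length at least $(M_\sigma-\nu)^+$. Whether an arc out of a history is in this list depends only on that history, and its capacity carries the probability of that history as a factor. Recall also that $\bm y_\mu$ vanishes on $\OO$. So the capacity of the cut is at least
\begin{align*}
\frac{c\nu}a+\E\Big[\sum_{k<\sigma}e_k+y_{M_\sigma}(X_\sigma)+(M_\sigma-\nu)^+\Big]
&\ge\frac{c\nu}a+\E Z^\nu_\sigma\\
&\ge\frac{c\nu}a+\bm p_0^\top\bm y_\nu\ \ge\ \frac\Gamma a .
\end{align*}
The three inequalities use the monotonicity of $\bm y_\mu$ in $\mu$, Step 1, and \eqref{eq:Gamma}.

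\paragraph{Step 4: reading off the flow.} By the max-flow min-cut theorem, there is a flow of value at least $\Gamma/a$. On the event $\{\omega_k=\omega\}$ define
\[
\phi_k(u)=\frac{\text{flow on }\omega^-\to B}{P(\omega)\,|B|}\quad(u\in B),\qquad
\psi_k=\frac{\text{flow on }\omega^+\to\text{sink}}{P(\omega)}\quad(k<K).
\]
Set all other values to zero. Property 1 follows from the capacities.

The flow on $\omega^-\to\omega^+$ supplies the arc from $\omega^+$ to the sink, and all arcs from longer histories extending $\omega$ to the bands and the sink. It is therefore at least $P(\omega)$ times the left side of \eqref{eq:cover}. The capacity of this arc gives \eqref{eq:cover} for $k\le K$ and $k<\zeta$. In all other cases the left side is zero.

For $u\in B$, the flow into $B$ equals $|B|D(u)/a$, so $D(u)\le c$. The arcs from histories with $k=K$ to the sink carry at most $\PP(\zeta>K)\max_iy_0(i)$ in total. Hence
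\[
\Psi+\int_0^\infty D(u)\,du\ge\Gamma-a\,\PP(\zeta>K)\max_iy_0(i).
\]

\paragraph{Step 5: the limit.} Let $K\to\infty$. The construction assigns a bounded number to each history and to each pair of a history and a band. There are countably many of these, so all the numbers converge along a common subsequence. For every $K$, the sum $\sum_k(\psi_k+\|\phi_k\|)$ is at most the integrable variable $\sum_ke_k+\bar I$, and $\sum_k\phi_k(u)\le1$. By dominated convergence, the limit satisfies properties 1, 2 and 3. \qed

\section{Proof of Lemma~\ref{lem:icu}.}\label{app:icu}
We start with a standard coupling for loss systems. The \emph{greedy} rule admits every arrival that finds a free bed.

\begin{lemma}\label{lem:couple}
Fix a locally finite set of arrival times and stays $S_1,S_2,\dots$, and give $S_k$ to the $k$-th patient admitted. Let $z\subseteq z'$. For every $k$, the greedy rule started from $z$ makes its $k$-th admission no later than any feasible rule started from $z'$.
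\end{lemma}

\begin{proof}
Let $A_k$ and $A'_k$ be the two admission times. Suppose that $A_j\le A'_j$ for all $j<k$, that $A'_k<\infty$, and that the greedy rule has not made its $k$-th admission before $A'_k$. Every patient in the greedy ICU at time $A'_k$ has a counterpart in the other ICU who leaves no earlier. The other ICU has a free bed at that time. So the greedy ICU has one too, and $A_k=A'_k$.
\end{proof}

\paragraph{Step 1: the limit exists.} Lemma~\ref{lem:couple} has three consequences, with $\max\emptyset=0$:
\begin{align}
V_H(z')&\le V_H(z)&&\text{if }z\subseteq z',\label{eq:c1}\\
V_H(z)&\le1+\E V_H(z+S)&&\text{if }|z|<C,\label{eq:c2}\\
V_H(z)&\ge V_H(\emptyset)-c\max z.\label{eq:c3}
\end{align}
The first is immediate. For the second, add an arrival at time $0$, and compare the greedy rule with the rule that refuses this arrival and is greedy afterwards. For the third, compare it with the rule that refuses everyone until time $\max z$, and use that $H\mapsto V_H(\emptyset)$ is $c$-Lipschitz.

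Let $\sigma$ be the first time at which the reference ICU is empty, and let $N(t)$ count its admissions up to time $t$. Its patients are a subset of those of the infinite-server queue with the same arrivals, with stays attached to the arrivals. That queue has lost its initial patients by time $\max z$, and its busy cycles have finite mean. Hence $\E_z\sigma<\infty$ and $\E_zN(\sigma)\le c\,\E_z\sigma$. Restarting at $\sigma$ gives
\[
V_H(z)=\E_zN(\sigma\wedge H)+\E_zV_{(H-\sigma)^+}(\emptyset).
\]
We have $V_H(\emptyset)=c\int_0^H\PP(\text{a bed is free at }s)\,ds$. By Erlang's formula,
\begin{equation}\label{eq:slope}
V_H(\emptyset)-V_{H-t}(\emptyset)\to\rho_C\,c\,t\qquad\text{for each fixed }t .
\end{equation}
Dominated convergence now shows that
\begin{equation}\label{eq:h}
h(z):=\lim_{H\to\infty}\big(V_H(z)-V_H(\emptyset)\big)=\E_z\big[N(\sigma)-\rho_C\,c\,\sigma\big].
\end{equation}
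By \eqref{eq:c1} and \eqref{eq:c3}, $|V_H(z+S)-V_H(\emptyset)|\le c(S+\max z)$, which is integrable. So the limit \eqref{eq:x} exists and equals $h(z)-\E h(z+S)$. It lies in $[0,1]$ by \eqref{eq:c1} and \eqref{eq:c2}. Also, $h(z+S)\le h(z)\le h(\emptyset)=0$.

\paragraph{Step 2: the change of $h$ between admissions.} Let $z_t$ be the state reached from $z$ after time $t$ with no admissions. Fix $H$, and let
\[
f(t)=V_{H-t}(z_t),\qquad\gamma(t)=\one\{|z_t|<C\}\big(1+\E V_{H-t}(z_t+S)-f(t)\big)\in[0,1].
\]
Conditioning on the first arrival after $t$ gives
\[
f(t)=\int_t^Hce^{-c(s-t)}\big(f(s)+\gamma(s)\big)\,ds .
\]
Thus $f$ is absolutely continuous and $f'=-c\gamma$ almost everywhere, so $f(0)-f(t)=c\int_0^t\gamma(s)\,ds$. Let $H\to\infty$, and recall that $x=1$ on full states. By \eqref{eq:slope} and \eqref{eq:h},
\begin{equation}\label{eq:drift}
h(z_t)-h(z)=\rho_C\,c\,t-c\int_0^t\big(1-x(z_s)\big)\,ds .
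\end{equation}

\paragraph{Step 3: the actual hospital.} Let $\mathcal Z_t$ be the multiset of remaining stays in the actual ICU. Apply \eqref{eq:drift} between consecutive transfers. On every sample path,
\[
0\ge h(\mathcal Z_H)=\rho_C\,cH-c\int_0^H\big(1-x(\mathcal Z_t)\big)\,dt-\sum_{\text{transfer times }t\le H}\big(h(\mathcal Z_{t-})-h(\mathcal Z_t)\big).
\]
Each term of the sum is nonnegative. The new stay is independent of $\mathcal Z_{t-}$ and of the decision to transfer, so the term has conditional mean $x(\mathcal Z_{t-})$. Taking expectations gives \eqref{eq:icu} with $x(\mathcal Z_{t-})$ in place of $\bar x_t$.

Now condition on all arrival times, trajectories and random choices of the policy. The decision times become deterministic, and the stays remain i.i.d. The admissions and discharges before a fixed time $t$ reveal only that each ongoing stay exceeds its elapsed time. Given this information, the remaining stays are independent and have the laws used to define $\bar x_t$. So $x(\mathcal Z_{t-})$ has conditional mean $\bar x_t$. The same information determines whether a transfer occurs at $t$. We may therefore replace $x(\mathcal Z_{t-})$ by $\bar x_t$ in both the sum and the integral. This proves \eqref{eq:icu}.

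\paragraph{Step 4: exponential stays.} Let $h_q$ be the mean of $h$ over $q$ independent exponential stays. With $q<C$ beds occupied, $\bar x_t$ equals $x_q:=h_q-h_{q+1}$. Set $x_C=1$. The occupancy of the reference ICU is a birth-and-death chain, and first-step analysis of \eqref{eq:h} gives
\[
c\,(1-x_q)+\frac q{\bar S}\,x_{q-1}=\rho_C\,c\qquad(1\le q\le C).
\]
Equivalently, $x_q=\beta_C+(q/C)\,x_{q-1}$. Together with $x_C=1$, these equations determine $x_{C-1},\dots,x_0$. By \eqref{eq:erlang}, the solution is $x_q=\beta_C/\beta_q$. \qed

\section{Proof of Theorem~\ref{th:static}.}\label{app:static}

\paragraph{Part 1.} The policy is the price policy with $\Theta_t=\Gamma/(2c)$ when a bed is free. Let $F$ be the expected time in $[0,H]$ during which the ICU is full. The stays that begin by time $H$ have expected total length at least $CF$. So the expected number of transfers by time $H$ is at least $CF/\bar S=cF$. Proposition~\ref{prop:price} gives
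\[
J_H\ge R_0H+\frac\Gamma{2c}\,cF+\frac\Gamma2(H-F)-\frac{a\bar I}\eta=\Big(R_0+\frac\Gamma2\Big)H-\frac{a\bar I}\eta .
\]

\paragraph{Part 2.} Let $K\ge2$ and $a=4Kc$. Every patient starts with score $1$. The transfer rewards are $g_1=0$, $g_2=1/2$ and $g_3=K/2$, and all other rewards are zero. From score $1$, a patient moves to score $2$ with probability $sc/a$, moves to score $3$ with probability $c/(aK)$, and exits otherwise. From scores $2$ and $3$ the patient exits. The only uncertain parameter is $s\in[1,K]$. This uncertainty set is rectangular and satisfies Assumption~\ref{as:exit} with $\eta=1/2$. We have $R_0=0$ and
\[
\Gamma=c\min_{\mu\ge0}\Big\{\mu+\Big(\frac12-\mu\Big)^++\Big(\frac12-\frac\mu K\Big)^+\Big\}=c\Big(1-\frac1{2K}\Big).
\]

Let $\pi$ be static. If $\pi(2)\le K^{-1/2}$, take $s=1$. Even with unlimited beds, the reward rate is at most $c\,\pi(2)/2+c/2\le(c/2)(1+K^{-1/2})$.

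If $\pi(2)>K^{-1/2}$, take $s=K$. The second state of a patient is independent of the event that the patient is still in the ward and finds a free bed at that step. So the expected numbers $n_2$ and $n_3$ of transfers from scores $2$ and $3$, among the arrivals in $[0,H]$, satisfy
\[
n_3=\frac{\pi(3)/K}{K\pi(2)}\,n_2\le K^{-3/2}\,n_2 .
\]
Hence $J_H=n_2/2+Kn_3/2\le(n_2/2)(1+K^{-1/2})$. By \eqref{eq:rate}, the reward rate is again at most $(c/2)(1+K^{-1/2})$.

The ratio of this bound to $\Gamma$ tends to $1/2$ as $K\to\infty$. \qed

\end{document}
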